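# LOW RANK MODIFICATIONS OF THE SUM OF SQUARES AND THE BOUNDARY BIAS OF A CUBIC SPLINE ESTIMATE

Claude

*Autonomous unpublished manuscript*

The cubic spline estimate studied by Messer (1991) uses a residual sum of squares that has been modified at two observations, and it retains the usual boundary bias. We ask how large a modification is needed to remove the effect of that bias on the average risk. The design is equally spaced, the penalty is unchanged, the modification is a nonrandom quadratic form in the residuals, and the risk is the average mean squared error, maximized over a Sobolev class of order four. The best risk attainable with a modification of rank at most $r$ has exact order $n^{-5/6}$ for $r=0,1$, $n^{-20/23}$ for $r=2,3$, $n^{-7/8}$ for $r=4,5$ and $n^{-8/9}$ for $r\ge6$. Thus the optimal rate requires rank six, although there are only four boundary conditions. We also find the exact order when at most $K$ observations may be involved, and show that no modification improves on the order $n^{-4/5}$ for the largest pointwise risk.

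*Key words and phrases.* Smoothing spline, boundary bias, generalized least squares, finite rank perturbation, rate of convergence.

## 1. Introduction.

Suppose that $y_i=f(x_i)+\varepsilon_i$ is observed at $x_i=i/n$, $i=0,\dots,n$. Given a symmetric matrix $W$ and $\lambda>0$, let $\hat f$ minimize

$$\frac1n\sum_{i,j=0}^nW_{ij}\,(y_i-g(x_i))(y_j-g(x_j))+\lambda\int_0^1g''(x)^2\,dx. \tag{1.1}$$

For $W=I$ this is the ordinary cubic smoothing spline [Reinsch (1967)], which in the interior acts like a kernel estimate with bandwidth $b=\lambda^{1/4}$ [Silverman (1984)]. Other matrices $W$ are used to allow for correlated errors [Wang (1998)] or to adapt to local features [Davies and Meise (2008)].

If $f$ has four derivatives, the ordinary spline has bias of order $b^4$ in the interior but, in general, $b^2$ near the ends. Its best average mean squared error is then of order $n^{-5/6}$ instead of $n^{-8/9}$ [Rice and Rosenblatt (1983)]. Messer (1991) displays the four terms responsible, which are multiples of $f''$ and $f'''$ at $0$ and $1$. Following Rice and Rosenblatt, she modifies the sum of squares at $y_0$ and $y_n$ to make a Fourier analysis possible, and she notes that this perturbs only higher order terms. In the notation of (1.1), $W-I$ has rank two and has two nonzero rows.

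This suggests a question. How large must $W-I$ be, in rank or in number of nonzero rows, before the leading behavior changes, and before the boundary stops affecting the rate?

The standard boundary corrections work differently. Oehlert (1992) relaxes the penalty near the ends. Eubank and Speckman (1991) and Huang (2001) fit polynomial terms that absorb the boundary derivatives. These methods attain $n^{-8/9}$, but they do not tell us what can be done through $W$. Raket (2026) classifies the modifications of the penalty by a quadratic form in the end values and slopes. We know of no earlier bounds in terms of the size of $W-I$.

Counting boundary terms suggests that rank four should suffice. We shall see that rank six is necessary and sufficient, and we shall find the best rate for every smaller rank. The obstruction is a symmetry shared by all smoothers of the form (1.1), which ties the accuracy of a correction to its variance. Because of it, the terms in $f''$ must be removed in two stages. Measured by rows, the modification must be large: the rate does not improve until more than order $n^{2/3}$ observations are involved, and order $n^{7/9}$ are necessary and sufficient for the optimal rate. All of these statements concern nonrandom $W$ and $\lambda$ and the maximum risk over a Sobolev class.

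Section 2 constructs the low rank modifications. The assumptions and theorems are in Section 3 and the proofs are in Section 4. Section 5 notes what is left open.

## 2. The modified estimator.

Put $\langle u,v\rangle=n^{-1}\sum_{i=0}^nu_iv_i$ and $\|u\|^2=\langle u,u\rangle$. A function is regarded as the vector of its values at the design points, and a vector is extended to $[0,1]$ by natural cubic spline interpolation. Let $\Omega$ be the nonnegative definite matrix for which

$$\langle\Omega u,g\rangle=\int_0^1u''g''$$

whenever $u$ is a natural spline and $g\in H^2[0,1]$. Thus $(\Omega u)_i$ is $n$ times the jump of $u'''$ at $x_i$. The ordinary spline with bandwidth $h$ has matrix $S_h=(I+h^4\Omega)^{-1}$, and $I-S_h=h^4\Omega S_h$.

If $W+\lambda\Omega$ is positive definite, (1.1) has the unique minimizer $\hat f=Ay$, where

$$A=(W+\lambda\Omega)^{-1}W=S_b+T\Omega,\qquad T=\lambda\{S_b-(W+\lambda\Omega)^{-1}\}. \tag{2.1}$$

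The matrix $T=\lambda S_b(W-I)(W+\lambda\Omega)^{-1}$ is symmetric and has the same rank as $W-I$. In particular $\Omega A=A^{\mathsf T}\Omega$, which is the symmetry mentioned above.

Let $\mathcal P_3=\operatorname{span}\{x^2,x^3\}$ and $\mathcal P_5=\operatorname{span}\{x^2,x^3,x^4,x^5\}$, and let $n\ge5$. Choose bandwidths $h_0=b,h_1,\dots,h_s$ with $0<h_j\le h_{j-1}/2$, and spaces $\mathcal Q_1,\dots,\mathcal Q_s$, each equal to $\mathcal P_3$ or $\mathcal P_5$. Set

$$F_j=h_{j-1}^4S_{h_{j-1}}-h_j^4S_{h_j}=(h_{j-1}^4-h_j^4)S_{h_{j-1}}S_{h_j},$$

$$D_j=F_j\Omega=S_{h_j}-S_{h_{j-1}},\qquad M_j=\Omega F_j\Omega.$$

Since $F_j$ is positive definite, $M_j$ is positive definite on $\mathcal P_5$. Let $\Pi_jy$ be the polynomial $q\in\mathcal Q_j$ that minimizes $\langle M_j(y-q),y-q\rangle$. Our estimate is

$$\hat f=S_by+\sum_{j=1}^sD_j\Pi_jy. \tag{2.2}$$

To see that (2.2) minimizes a criterion of the form (1.1), let the columns of $Y_j$ be a basis of $\Omega\mathcal Q_j$, and put

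$$T_j=F_jY_j(Y_j^{\mathsf T}F_jY_j)^{-1}Y_j^{\mathsf T}F_j,\qquad T=\sum_jT_j.$$

Then $T_j\Omega=D_j\Pi_j$. Also $0\le T_j\le F_j$, because $F_j^{-1/2}T_jF_j^{-1/2}$ is an orthogonal projection. The sum of the $F_j$ telescopes, so $0\le T<\lambda S_b$. Hence

$$W=(S_b-T/\lambda)^{-1}-\lambda\Omega$$

is well defined, $W\ge I$, and $\operatorname{rank}(W-I)\le\sum_j\dim\mathcal Q_j$. By (2.1), this $W$ gives (2.2).

**Remark 1.** The use of polynomials to carry the boundary derivatives comes from Eubank and Speckman (1991). The telescoping over bandwidths is what allows it to be done within (1.1) at a small cost in variance. For fixed $s$, computing (2.2) takes a bounded number of ordinary spline fits.

## 3. Assumptions and results.

We write $\|\cdot\|_2$ for the norm of $L^2[0,1]$. The letters $c$ and $C$ denote positive constants that depend at most on $\sigma$ unless otherwise stated, and $\asymp$ means that a ratio lies between two such constants. We take $n$ sufficiently large throughout.

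**Assumption 1.** The design is $x_i=i/n$, $i=0,\dots,n$, and $f\in H^4[0,1]$.

**Assumption 2.** The errors are uncorrelated, with mean $0$ and common variance $\sigma^2\in(0,\infty)$.

**Assumption 3.** The symmetric matrix $W$ and the number $\lambda=b^4>0$ are nonrandom, and $W+\lambda\Omega$ is positive definite. Both may depend on $n$.

Let $\mathcal F=\{f\in H^4:\|f''\|_2^2+\|f^{(4)}\|_2^2\le1\}$ and

$$R=R(W,\lambda)=\sup_{f\in\mathcal F}E\|\hat f-f\|^2.$$

The infima below are over pairs $(W,\lambda)$ satisfying Assumption 3.

**Theorem 3.1.** *Under Assumptions 1–3,*

$$\inf_{\operatorname{rank}(W-I)\le r}R(W,\lambda)\asymp
\begin{cases}n^{-5/6},&r=0,1,\\ n^{-20/23},&r=2,3,\\ n^{-7/8},&r=4,5,\\ n^{-8/9},&r\ge6.\end{cases}$$

*Each order is attained by an estimate (2.2), and so with $W\ge I$.*

At rank six the boundary terms can also be removed from the leading constant.

**Theorem 3.2.** *In (2.2) take $s=2$, $\mathcal Q_1=\mathcal P_5$, $\mathcal Q_2=\mathcal P_3$, $h_1=b^{21/16}$ and $h_2=b^{13/8}$. Suppose that Assumptions 1 and 2 hold, $b\to0$ and $nh_2\to\infty$. Then, for fixed $f$,*

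$$E\|\hat f-f\|^2=b^8\bigl\{\|f^{(4)}-l_f\|_2^2+o(1)\bigr\}+\frac{\sigma^2}{nb}\Bigl\{\frac3{8\sqrt2}+o(1)\Bigr\},$$

*where $l_f$ is the $L^2$ projection of $f^{(4)}$ on the linear functions.*

**Remark 2.** The equivalent translation kernel $k$ has Fourier transform $(1+t^4)^{-1}$, so $\int k^2=3/(8\sqrt2)$. To first order, the risk above is therefore no larger than it would be if the interior bias and variance formulas for that kernel held on the whole interval.

Next let $\#(W-I)$ be the number of nonzero rows of $W-I$, that is, the number of observations involved in the modification.

**Theorem 3.3.** *Under Assumptions 1–3, uniformly in $K\ge1$,*

$$\inf_{\#(W-I)\le K}R(W,\lambda)\asymp
\begin{cases}n^{-5/6},&K\le n^{2/3},\\ (nK)^{-1/2},&n^{2/3}\le K\le n^{7/9},\\ n^{-8/9},&K\ge n^{7/9}.\end{cases}$$

**Remark 3.** In particular, no end correction confined to a fixed number of observations improves the rate. This covers the modification used by Messer (1991) and end-corrected quadrature weights of any fixed order.

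The last result explains why we consider the average risk.

**Theorem 3.4.** *Under Assumptions 1–3, fix $f$ with $f''(0)\ne0$ or $f''(1)\neq0$. There are $c>0$ and $n_0$, depending only on $f$ and $\sigma$, such that for $n\ge n_0$ and all $W$ and $\lambda$,*

$$\max_iE\{\hat f(x_i)-f(x_i)\}^2\ge cn^{-4/5}.$$

## 4. Proofs of theorems.

We begin with some facts about splines. With $\|\cdot\|_F$ the Frobenius norm,

$$E\|Ay-f\|^2=\|Af-f\|^2+\sigma^2\|A\|_F^2/n. \tag{4.1}$$

Reinsch's (1967) formula is $\Omega=n^4Q^{\mathsf T}(I-J/6)^{-1}Q$, where $Q$ is the second difference matrix and $J$ is tridiagonal of order $n-1$ with entries $-1,2,-1$. Hence $n^4Q^{\mathsf T}Q\le\Omega\le48n^4I$. Since $QQ^{\mathsf T}-J^2$ has rank two, the nonzero eigenvalues of $\Omega$ interlace, with a shift of at most two places, with

$$\frac{\{2n\sin(\pi j/2n)\}^4}{1-\frac23\sin^2(\pi j/2n)},\qquad 1\le j<n.$$

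Summing, we obtain

$$\|S_h\|_F^2\asymp\min(h^{-1},n)\quad(h\le1),\qquad h\|S_h\|_F^2\to\frac3{8\sqrt2}\quad(h\to0,\ nh\to\infty). \tag{4.2}$$

Let $N$ be the centered cubic B-spline with integer knots. Suppose $\psi$ is locally in $H^4$ and is linear on $(-\infty,2/n]$ and on $[1-2/n,\infty)$. Then $\psi^*(x)=\sum_{i\in\mathbb Z}\psi(i/n)N(nx-i)$ is a natural spline with the same end values and slopes as $\psi$. If $\delta^2$ is the central second difference with step $1/n$, then

$$\psi^*(x_i)=\psi(x_i)+\tfrac16\delta^2\psi(x_i),\qquad(\Omega\psi^*)_i=\int\psi^{(4)}(t)\,nN(nt-i)\,dt. \tag{4.3}$$

We also fix a smooth function $\chi$ equal to $1$ on $(-\infty,\frac14]$ and to $0$ on $[\frac12,\infty)$.

**Proposition 4.1.** *Let $\Delta$ be an interval of length $h$, and let the measure $\mu$ give mass at least $m>0$ to each outer third of $\Delta$. Then for $g\in H^2(\Delta)$,*

$$\sup_\Delta(g^2+h^2g'^2)\le C\Bigl(m^{-1}\int_\Delta g^2\,d\mu+h^3\int_\Delta g''^2\Bigr).$$

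*Proof.* Each outer third contains a point where $g^2\le m^{-1}\int_\Delta g^2d\mu$. The line interpolating $g$ at these two points is controlled by the first term. The remainder has two zeros, so by Rolle's theorem it is controlled by the second. □

The size of the boundary terms at bandwidth $h$ is measured by

$$[f]_h^2=h^5\{f''(0)^2+f''(1)^2\}+h^7\{f'''(0)^2+f'''(1)^2\}.$$

Note that $[f]_\ell\le(\ell/h)^{5/2}[f]_h$ for $\ell\le h$, that $[f]_1\le C$ on $\mathcal F$, and that $[\cdot]_1$ is a norm on $\mathcal P_5$. For $h\le1$ we have $[q]_h\ge h^{7/2}[q]_1$ on $\mathcal P_5$ and $[q]_h\asymp h^{5/2}[q]_1$ on $\mathcal P_3$. Let $1_h$ be the indicator of the points within distance $h$ of $\{0,1\}$.

**Proposition 4.2.** *For $8/n\le h\le\frac12$, $f\in H^4$ and any vector $u$,*

$$\|(I-S_h)f\|\le h^4\|S_h^{1/2}\Omega f\|\le C\bigl([f]_h+h^4\|f^{(4)}\|_2\bigr), \tag{4.4}$$

$$[f]_h\le C\bigl(\|1_h(f-u)\|+h^4\|\Omega u\|+h^4\|f^{(4)}\|_2\bigr). \tag{4.5}$$

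*There is a constant $h_*\in(0,\frac12]$ such that, for $f\in\mathcal P_5$ and $8/n\le h\le h_*$, the terms in $f^{(4)}$ may be omitted and*

$$\|(I-S_h)f\|\asymp[f]_h. \tag{4.6}$$

*Proof.* For a natural spline $g$,

$$\langle\Omega f,g\rangle=\bigl(f''g'-f'''g\bigr)\Big|_0^1+\int f^{(4)}g. \tag{4.7}$$

Divide $[0,1]$ into intervals with lengths in $[h,2h]$. The measure $n^{-1}\sum\delta_{x_i}$ gives mass at least $h/6$ to each outer third, so Proposition 4.1 yields

$$h\sup g^2+h^3\sup g'^2+\|g\|_2^2\le C\|S_h^{-1/2}g\|^2.$$

The second inequality in (4.4) follows from (4.7) by duality. The first holds because $S_h\le I$.

For (4.5), take $g=\psi^*$, where

$$\psi(x)=h^{-1/2}\Bigl\{\Bigl(a_1+a_2\frac xh\Bigr)\chi\Bigl(\frac xh\Bigr)+\Bigl(a_3+a_4\frac{1-x}h\Bigr)\chi\Bigl(\frac{1-x}h\Bigr)\Bigr\}.$$

Choose the unit vector $(a_1,\dots,a_4)$ so that the boundary term in (4.7) equals $h^{-4}[f]_h$. By (4.3), $\|g\|+\|g\|_2+h^4\|\Omega g\|\le C$ and $\Omega g=1_h\Omega g$. Now write $\langle\Omega f,g\rangle=\langle f-u,\Omega g\rangle+\langle\Omega u,g\rangle$ to get (4.5).

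On $\mathcal P_5$ we have $h^4\|f^{(4)}\|_2\le Ch^{1/2}[f]_h$, so these terms can be absorbed when $h$ is small. Taking $u=S_hf$ in (4.5) then gives the lower bound in (4.6). □

Since $S_{8/n}\ge cI$, (4.4) also shows that

$$\|\Omega f\|\le C\|f^{(4)}\|_2\quad\text{if }[f]_1=0. \tag{4.8}$$

The next proposition bounds the bias and variance contributed by one stage of (2.2).

**Proposition 4.3.** *Write $h=h_{j-1}$ and $\ell=h_j$, and suppose that $8/n\le\ell$ and $h\le h_*$. For $f\in H^4$ and $q\in\mathcal Q_j$,*

$$\|D_j(I-\Pi_j)f\|\le C\bigl([f-q]_h+h^4\|(f-q)^{(4)}\|_2\bigr), \tag{4.9}$$

$$\|D_j\Pi_j\|_F^2\le C(h/\ell)^3. \tag{4.10}$$

*Proof.* The matrices $F_j$, $D_j$ and $M_j$ are functions of $\Omega$, and

$$\tfrac12h^4S_h^2\le F_j\le h^4S_h,\qquad0\le D_j\le I-S_h,\qquad0\le M_j\le\Omega S_\ell.$$

In particular $D_j^2=F_jM_j\le h^4M_j$. By the minimizing property of $\Pi_j$,

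$$\|D_j(I-\Pi_j)f\|^2\le h^4\langle M_j(f-q),f-q\rangle\le h^8\|S_h^{1/2}\Omega(f-q)\|^2,$$

and (4.4) gives (4.9). For $p\in\mathcal P_5$, the same matrix inequalities and (4.6) give

$$\langle M_jp,p\rangle\ge ch^{-4}[p]_h^2,\qquad\|D_jp\|\le C[p]_h,\qquad\|M_jp\|\le C\ell^{-4}(\ell/h)^{5/2}[p]_h. \tag{4.11}$$

If $p=\Pi_jy$, then $\langle M_jp,p\rangle=\langle M_jp,y\rangle$. Hence $\|D_jp\|\le C[p]_h\le C(h/\ell)^{3/2}\|y\|$. As $D_j\Pi_j$ has rank at most four, (4.10) follows. □

**Proof of Theorem 3.1: upper bounds.** For the estimate (2.2),

$$f-Af=(I-S_{h_s})f+\sum_{j=1}^sD_j(I-\Pi_j)f. \tag{4.12}$$

Let $f\in\mathcal F$. In (4.9), choose $q$ to match $f''$ at both ends, and also $f'''$ if $\mathcal Q_j=\mathcal P_5$. Together with (4.1), (4.2), (4.4) and (4.10), this gives

$$R\le C\Bigl\{h_s^5+\sum_jh_{j-1}^{e_j}+\frac1{nb}+\frac1n\sum_j\Bigl(\frac{h_{j-1}}{h_j}\Bigr)^3\Bigr\},$$

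where $e_j=7$ if $\mathcal Q_j=\mathcal P_3$ and $e_j=8$ if $\mathcal Q_j=\mathcal P_5$. Take $h_j=b^{1+j/3}$, so that the variance terms are $O(1/nb)$. The following choices give the stated rates.

| Rank at most | Spaces $\mathcal Q_j$ | Squared bias | $b$ |
|---|---|---|---|
| 0 | none | $O(b^5)$ | $n^{-1/6}$ |
| 2 | $\mathcal P_3$ | $O(b^{20/3})$ | $n^{-3/23}$ |
| 4 | $\mathcal P_3,\mathcal P_3$ | $O(b^7)$ | $n^{-1/8}$ |
| 6 | $\mathcal P_5,\mathcal P_3$ | $O(b^8)$ | $n^{-1/9}$ |

This proves the upper bounds. □

The lower bounds rest on the next proposition. It says that if all but one of the available dimensions are spent at bandwidth $b$, then the rate $n^{-20/23}$ cannot be improved.

**Proposition 4.4.** *Let $\mathcal P$ be $\mathcal P_3$ or $\mathcal P_5$, and let $T$ be as in (2.1). Suppose that $\operatorname{rank}T\le\dim\mathcal P+1$, that $b\le h_*$ and $1/b\le C_1nR$, and that*

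$$\|T\Omega p\|\ge c_1[p]_b\quad\text{for all }p\in\mathcal P. \tag{4.13}$$

*Then $R\ge cn^{-20/23}$ for large $n$, with $c$ depending only on $c_1$, $C_1$ and $\sigma$.*

*Proof.* We may assume that $R\le n^{-20/23}$. Let $a$ be the operator norm of $T\Omega=A-S_b$. By (4.1) and the hypothesis on $b$,

$$a\le Cn^{3/46},\qquad b^{-1}\le Cn^{3/23}. \tag{4.14}$$

Since $T$ is symmetric, $\Omega T$ also has norm $a$. The symmetric matrix $\Omega^{1/2}T\Omega^{1/2}$ has the same nonzero eigenvalues as $T\Omega$, so its norm is at most $a$.

Let $U$ be the range of $T$. By (4.13), $T\Omega\mathcal P$ has codimension at most one in $U$. As $\mathcal P_3$ has dimension two, there is $q\in\mathcal P_3$ with $[q]_1=1$ such that the orthogonal projection $z$ of $\Omega q$ on $U$ lies in $T\Omega\mathcal P$. Write $z=T\Omega p$ with $p\in\mathcal P$. By the symmetry of $T$ and (4.13),

$$T\Omega q=Tz,\qquad\|z\|^2=\langle T\Omega q,\Omega p\rangle,\qquad[p]_b\le C\|z\|. \tag{4.15}$$

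To bound $\|z\|$, put $\ell=n^{-1/5}$, which is less than $b$. Let $\tilde p=(I-S_\ell)p$ and $\tilde q=(I-S_\ell)q$. Since $T\Omega q=b^4S_b\Omega q+(Aq-q)$,

$$\begin{aligned}\|z\|^2={}&b^4\langle S_b\Omega q,S_\ell\Omega p\rangle+\langle Aq-q,\Omega S_\ell p\rangle\\&+\langle\Omega S_\ell q,T\Omega\tilde p\rangle+\langle T\Omega\tilde q,\Omega\tilde p\rangle.\end{aligned}$$

We estimate the four terms by (4.4). The first is at most

$$b^4\|S_b^{1/2}\Omega q\|\,\|S_b^{1/2}\Omega p\|\le Cb^{-3/2}[p]_b.$$

The second is at most $CR^{1/2}\ell^{-4}[p]_\ell$, and the third is at most $Ca\ell^{-4}[q]_\ell[p]_\ell$. The fourth obeys the same bound as the third, because

$$\|\Omega^{1/2}\tilde p\|^2\le\ell^4\|S_\ell^{1/2}\Omega p\|^2\le C\ell^{-4}[p]_\ell^2,$$

and likewise for $\tilde q$. Using $[q]_\ell\le\ell^{5/2}$ and $[p]_\ell\le(\ell/b)^{5/2}[p]_b$, we obtain

$$\|z\|^2\le Cb^{-3/2}[p]_b\bigl\{1+b^{-1}R^{1/2}\ell^{-3/2}+b^{-1}a\ell\bigr\}.$$

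By (4.14), each of the last two terms in braces is $O(n^{-1/230})$. Thus (4.15) gives $\|z\|\le Cb^{-3/2}$, and therefore

$$\|\Omega Aq\|\le\|\Omega S_bq\|+\|\Omega Tz\|\le C(1+a)b^{-3/2}\le Cn^{6/23}.$$

So $Aq$ is too smooth to follow $q$ closely at the ends. Indeed, (4.5) with $u=Aq$ and $h=\eta n^{-4/23}$ gives

$$\|q-Aq\|\ge(c\eta^{5/2}-C\eta^4)\,n^{-10/23}.$$

Fix $\eta$ small. Since $\|q-Aq\|\le CR^{1/2}$, the proposition follows. □

**Proof of Theorem 3.1: lower bounds.** The bound $R\ge cn^{-8/9}$ holds for every linear estimate, by the following standard argument. Take $h=n^{-1/9}$ and $\lfloor1/h\rfloor$ bumps $f_j\in\mathcal F$ with disjoint supports of length $h$ and $\|f_j\|\asymp h^4$. If $\|Af_j-f_j\|\ge\|f_j\|/2$ for some $j$, then $R\ge ch^8$. Otherwise $\|A\|_F^2\ge\lfloor1/h\rfloor/4$, and $R\ge c/(nh)$.

Now let $r\le5$. We may assume that $R\le n^{-5/6}$. Fix six nonzero smooth bumps with disjoint supports in $(0,1)$. Some combination $f$ of them, with a unit coefficient vector, satisfies $T\Omega f=0$. By (4.8) and $\Omega\ge n^4Q^{\mathsf T}Q$,

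$$c\le\langle\Omega f,f\rangle=\langle(I-S_b)f,(b^{-4}I+\Omega)f\rangle\le CR^{1/2}(b^{-4}+1).$$

Hence $b^8\le CR$, so $b\to0$. Since $A$ agrees with the contraction $S_b$ on a subspace of codimension at most five, $\|A\|_F^2\ge\|S_b\|_F^2-5$. Then (4.1) and (4.2) give

$$1/b\le CnR. \tag{4.16}$$

In particular $8/n\le b\le h_*$. Note that, by (4.16), a bound $R\ge cb^\gamma$ implies $R\ge cn^{-\gamma/(\gamma+1)}$.

If $r\le1$, some nonzero $q\in\mathcal P_3$ has $T\Omega q=0$. Then $R\ge cb^5$ by (4.6), so $R\ge cn^{-5/6}$.

If $r=2$ or $3$, put $\mathcal P=\mathcal P_3$ and $\gamma=5$. If $r=4$ or $5$, put $\mathcal P=\mathcal P_5$ and $\gamma=7$. For $p\in\mathcal P$, (4.6) gives

$$\|T\Omega p\|\ge\|(I-S_b)p\|-\|Ap-p\|\ge\bigl(c-CR^{1/2}b^{-\gamma/2}\bigr)[p]_b.$$

Thus either $R\ge cb^\gamma$, or (4.13) holds and Proposition 4.4 applies. In both cases

$$R\ge c\min\bigl(n^{-\gamma/(\gamma+1)},\,n^{-20/23}\bigr).$$

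Since $5/6<20/23<7/8$, this is the required bound. □

**Proof of Theorem 3.2.** Constants here may depend on the fixed functions involved. By (4.10), $\|A-S_b\|_F^2=O(b^{-15/16})=o(1/b)$, so the variance term follows from (4.2).

Let $q\in\mathcal P_5$ match $f''$ and $f'''$ at both ends, and put $g=f-q$. Integration by parts shows that $g^{(4)}$ is orthogonal to linear functions, so $g^{(4)}=f^{(4)}-l_f$. Both $h_2^{5/2}$ and $h_1^{7/2}$ are $o(b^4)$. By (4.12), (4.4) and (4.9), it remains to prove that

$$b^{-4}\|D_1(I-\Pi_1)g\|\to\|g^{(4)}\|_2.$$

The function $g''$ can be approximated in $H^2$ by smooth functions with compact support in $(0,1)$. By (4.9) we may therefore suppose that $g$ is smooth and is linear near both ends.

Put $\psi=g^{(4)}$. Applying (4.3) to $g$ and (4.8) to $\delta^2g$, we find that $\Omega g=\psi+e$ with $\|e\|\to0$. Also $\|(I-S_h)\psi\|=O(h^4)$ by (4.4). Hence $b^{-4}D_1g=b^{-4}F_1\Omega g=\psi+o(1)$ in norm, and $\|\psi\|\to\|g^{(4)}\|_2$.

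Finally, for $p=\Pi_1g$, (4.11) and $\|p\|\le Cb^{-7/2}[p]_b$ give

$$cb^{-4}[p]_b^2\le\langle M_1p,g\rangle=\langle p,D_1\psi\rangle+\langle D_1p,e\rangle\le C(b^{1/2}+\|e\|)[p]_b.$$

Thus $\|D_1\Pi_1g\|\le C[p]_b=o(b^4)$. □

**Proof of Theorem 3.3: lower bound.** As $R\ge cn^{-8/9}$ always, we may assume that $K\le n^{7/9}$. Let $Z$ be the set of design points corresponding to nonzero rows of $W-I$. If $\Omega g$ vanishes on $Z$, then $W\Omega g=\Omega g$, and so

$$A(g+\lambda\Omega g)=g. \tag{4.17}$$

We apply this first to the variance. Suppose $b\le h_*$, and put $\ell=\max(b,18/n)$. Divide $[0,1]$ into blocks with lengths in $[\ell,2\ell]$, and each block into ninths. Since $K=o(n)$, at least $c/\ell$ blocks have the property that at least half the design points in every ninth lie outside $Z$.

In such a block choose five knots outside $Z$, one in each odd-numbered ninth, and form the cubic B-spline with these knots and maximum $1$. By scaling and compactness, it is at least $c$ on the middle ninth, and the jumps of its third derivative are $O(\ell^{-3})$. Let $g$ be its average over all choices of knots. A given knot occurs in a fraction $O(1/n\ell)$ of the choices, so $|(\Omega g)_i|\le C\ell^{-4}$. Thus $\|g+\lambda\Omega g\|\le C\|g\|$. The vectors $g+\lambda\Omega g$ from different blocks are orthogonal, so (4.17) gives $\|A\|_F^2\ge c/\ell$. Hence

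$$R\ge c/(n\ell)\quad\text{if }b\le h_*. \tag{4.18}$$

For general $b$, put $\beta=\min(b,h_*)$. If $n\beta<18K$, then $b\le h_*$, and (4.18) gives $R\ge c/K\ge c(nK)^{-1/2}$. Suppose then that $n\beta\ge18K$.

Let $q(x)=x^2$, let $u$ minimize $\|1_{Z^c}(q-u)\|^2+\lambda\int u''^2$, and put $v=q-u$. Then $\lambda\Omega u=1_{Z^c}v$, so (4.5) gives $\|v\|\ge c\beta^{5/2}$. We claim that $\sup|v|\le C\beta^2$. Proposition 4.1 applies on intervals of length $\beta$, with the points of $Z$ deleted and $m=\beta/9$. Write $B=\|1_{Z^c}v\|^2+\beta^4\int v''^2$. If $b\le h_*$, the normal equations give

$$B=2\lambda\{v'(1)-v'(0)\}\le Cb^{5/2}B^{1/2}.$$

If $b>h_*$, comparison with $u=0$ gives $B\le C$. In both cases $B\le C\beta^5$, and the claim follows from Proposition 4.1.

By (4.17), $A(q-1_Zv)=u$, that is, $v=(q-Aq)+A(1_Zv)$. Therefore

$$c\beta^{5/2}\le CR^{1/2}+C\|A\|_F\,\beta^2(K/n)^{1/2}\le CR^{1/2}(1+\beta^2K^{1/2}),$$

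so $R\ge c\min(\beta^5,\beta/K)$. If $b>h_*$, this gives $R\ge c/K$. Otherwise we combine it with $R\ge c/(nb)$ from (4.18). In either case $R\ge c\min\{n^{-5/6},(nK)^{-1/2}\}$. □

**Proof of Theorem 3.3: upper bound.** The infimum decreases in $K$, and $W=I$ attains $n^{-5/6}$. So it suffices to treat $n^{2/3}\le K\le n^{7/9}$. We take $b=(K/n)^{1/2}$ and a diagonal $W$ with entries $w_i$.

Let $\alpha>0$ be a constant, to be chosen below. Partition $[0,1]$ into consecutive blocks $\Delta_j$ of lengths $d_j$. The middle blocks have a common length in $[b,2b]$. Toward each end come blocks of lengths $be^{-\alpha},be^{-2\alpha},\dots$, stopping at the first length below $n^{-1/5}$. In each outer third of each of these $O(\log n)$ end blocks, select

$$\kappa_j=\min\bigl\{\lfloor nd_j/6\rfloor,\ \lceil\eta K(d_j/b)^{1/2}\rceil\bigr\}$$

design points and give them weight $1+n\lambda d_j^{-3}/\kappa_j$. All other weights are $1$. For a small constant $\eta=\eta(\alpha)$, at most $K$ weights are changed.

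Let $\mu=n^{-1}\sum w_i\delta_{x_i}$ and $B(u,v)=\int uv\,d\mu+\lambda\int u''v''$, and let $B_j$ be the contribution of $\Delta_j$ to $B$. Proposition 4.1 gives

$$\sup_{\Delta_j}(g^2+d_j^2g'^2)\le C\lambda^{-1}d_j^3B_j(g,g). \tag{4.19}$$

For $x\in\Delta_l$, let $G_x$ satisfy $B(G_x,g)=g(x)$ for all $g\in H^2$. By (4.19), $B(G_x,G_x)\le C\lambda^{-1}d_l^3$.

To obtain decay we use the hole-filling argument of Widman (1971). For $j>l$, let $\zeta$ rise smoothly from $0$ to $1$ across $\Delta_j$, with $d_j|\zeta'|+d_j^2|\zeta''|\le C$. Since $B(G_x,\zeta G_x)=0$, (4.19) gives

$$\sum_{i>j}B_i(G_x,G_x)=-B_j(G_x,\zeta G_x)\le CB_j(G_x,G_x).$$

These tail sums therefore decrease geometrically, and the same holds to the left of $x$. So for $t\in\Delta_j$,

$$|G_x(t)|+d_j|G_x'(t)|\le C\lambda^{-1}(d_jd_l)^{3/2}\theta^{|j-l|}, \tag{4.20}$$

where $\theta<1$ does not depend on $\alpha$. Choose $\alpha$ with $e^{2\alpha}\theta<1$, and note that $d_l\le2e^{\alpha|j-l|}d_j$.

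We have $f(x)-E\hat f(x)=\lambda\int f''G_x''$. Integrate by parts as in (4.7), insert (4.20), and apply Young's inequality for sequences. For $f\in\mathcal F$ this gives

$$\|f-E\hat f\|^2\le C\sum_jd_j^8\int_{\Delta_j}(f^{(4)})^2+C\min_jd_j^5\le C(b^8+n^{-1}).$$

Since $\hat f(x)=n^{-1}\sum w_iG_x(x_i)y_i$, (4.20) bounds the average variance by

$$C\sum_j\frac{d_j^7}{\lambda^2n^2}\sum_{x_i\in\Delta_j}w_i^2\le\frac C{nb}+C\sum_{\text{end blocks}}\frac{d_j}{\kappa_j}\le C\Bigl(\frac1{nb}+\frac{\log n}n+\frac bK\Bigr).$$

With our choice of $b$, both bounds are $O((nK)^{-1/2})$. □

**Proof of Theorem 3.4.** Constants here may depend on $f$. Let $\rho^2$ be the largest pointwise risk. Every row of $A$ has Euclidean norm at most $\rho/\sigma$. Put $h=n^{-1/5}$, let $t_0$ and $t_1$ be the tangent lines to $f$ at $0$ and $1$, and set

$$\psi=f-\chi(x/h)(f-t_0)-\chi((1-x)/h)(f-t_1),$$

extended linearly outside $[0,1]$. Then $|\psi-f|\le Ch^21_h$, $|\psi''|\le C$ and $\int|\psi^{(4)}|\le C/h$. By (4.3),

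$$\|\psi^*-f\|\le Cn^{-1/2},\qquad\sum_i|(\Omega\psi^*)_i|\le Cn/h.$$

Let $u=A\psi^*$. The first bound gives $|u_i-f(x_i)|\le C\rho$ for every $i$. By symmetry, $\Omega u=A^{\mathsf T}\Omega\psi^*$ is a linear combination of the rows of $A$, so the second bound gives $\|\Omega u\|\le C\rho n^{1/2}/h=C\rho h^{-7/2}$. Now (4.5) yields

$$ch^{5/2}\le[f]_h\le C(\rho h^{1/2}+h^4).$$

Hence $\rho\ge ch^2$ for large $n$. □

## 5. Concluding remarks.

The results are asymptotic. The margins in Theorem 3.2 are small powers of $b$, and we make no claim that (2.2) outperforms existing boundary corrections at moderate $n$. The upper bounds in Theorems 3.1 and 3.3 use different matrices, and we have not determined the best rate when the rank and the number of observations are restricted together. We also do not know the least rank for splines of higher order.
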